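# A STRONG RANK-REVEALING QR FACTORIZATION FOR ALL RANKS IN $O(mn^2)$ EXPECTED OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** QR with column pivoting uses one column order for every rank, but its bounds are exponential. The strong rank-revealing QR (RRQR) factorization of Gu and Eisenstat has polynomial bounds, but for a single rank. For a real $m\times n$ matrix of full column rank and any fixed $\varepsilon>0$, we give a randomized algorithm that computes one column order that is strongly rank revealing at every rank. In exact arithmetic it takes $O(mn^2)$ expected operations, without fast matrix multiplication. At every rank, its output reveals all singular values to within a factor $n^{3/2+\varepsilon}$ and has interpolation coefficients at most $2n^{3+2\varepsilon}$. The same method finds, in $O(n^3)$ expected operations, a row order in which Gaussian elimination on a given nonsingular real matrix has growth factor at most $n^2$.

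**Key words.** rank-revealing factorization, column pivoting, volume sampling, growth factor

**AMS subject classifications.** 65F25, 65F05, 15A23, 68W20

## 1. Introduction.

Let $M\in\mathbf R^{m\times n}$ have rank $n\ge2$, and let $\Pi$ be a permutation. The QR factorization of $M\Pi$ can be partitioned as

$$M\,\Pi=QR=Q\begin{pmatrix}A_k&B_k\\&C_k\end{pmatrix},\qquad A_k\in\mathbf R^{k\times k},\tag{1}$$

for each $1\le k<n$. Gu and Eisenstat [14] call (1) a *strong RRQR factorization* for the rank $k$ if

$$\sigma_i(A_k)\ge\sigma_i(M)/q\quad\text{and}\quad\sigma_j(C_k)\le q\,\sigma_{k+j}(M)\tag{2}$$

for $1\le i\le k$ and $1\le j\le n-k$, where $q$ and the entries of $A_k^{-1}B_k$ are bounded by low-degree polynomials in $k$ and $n$. We show that one permutation can be made to satisfy these conditions for all $k$, at the same order of cost as the QR factorization itself.

**1.1. Earlier work.** QR with column pivoting [2] takes $O(mn^2)$ operations and does not depend on $k$. It satisfies (2) with $q=\sqrt n\,2^k$ [14, Thm. 7.2], and exponential behavior does occur [17].

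Building on [3, 16], Gu and Eisenstat obtain $q=\sqrt{1+f^2k(n-k)}$, with coefficients at most $f$, for any $f\ge1$. Their cost is $O(mn^2)$ when $f$ is a small power of $n$. However, the interchanges made for one rank alter the column sets chosen for the smaller ranks, so the guarantee concerns only the final $k$.

Methods that select columns from the right singular vectors [6, 7, 12] or by volume sampling [1, 10] are also designed for a given $k$. Grigori and Xue [13] study incremental selection by conditional determinantal sampling.

The work closest to ours is that of Shah and Urschel [20], who prove the existence of a row order with polynomial growth in Gaussian elimination. They use a random chain of nested index sets, each distributed by volume sampling. Such chains exist by a domination theorem of Lyons [18], whose proof does not supply an explicit coupling (see [19, §2.4]). We know of no earlier algorithm that attains polynomial bounds at all ranks in $O(mn^2)$ operations.

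**1.2. Strong RRQR factorizations for all ranks.** Our central result concerns row selection. Let $W\in\mathbf R^{n\times r}$ have rank $r$, and let $0<\varepsilon\le1$. In $O(n^2r/\varepsilon^3)$ expected operations we compute a random order of the rows of $W$ such that

$$\mathbf E\,\|T_k\|_F^2\le(1+\varepsilon)\,k(n-k),\qquad1\le k\le r\tag{3}$$

(Theorem 4.2). Here $T_k$ expresses the last $n-k$ rows of the first $k$ columns in terms of the first $k$ rows. Up to the factor $1+\varepsilon$, this is the bound that maximal volume or volume sampling gives for a single $k$.

If the right singular vectors of $M$ are supplied, then (3) gives (2) for every $k$, with random factors $q_k$ satisfying

$$\mathbf E\,q_k^2\le1+(1+\varepsilon)k(n-k).$$

In mean square this nearly matches the bound of [14] for $f=1$.

Starting from $M$ alone, we compute in $O(mn^2+n^3\log(2/\varepsilon))$ expected operations a permutation for which (2) and

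$$\|A_k^{-1}B_k\|_2\le q+q^2\,\frac{\sigma_{k+1}(M)}{\sigma_k(M)}\tag{4}$$

hold for all $k$ with $q=n^{3/2+\varepsilon}$ (Theorem 5.3). These bounds hold with certainty, while the running time is random.

The main obstacle is cost. The procedure below extends an exact volume sample by one index in $O(n^3)$ expected operations, so a complete chain of exact samples would take $O(n^4)$. We avoid this by treating an interval of ranks at a time. We temporarily fix the status of most indices, in a way that preserves the distributions at the two ends of the interval exactly. The interior distributions change, but we can control the effect on the mean of $\|T_k\|_F^2$. Exactness at the ends lets us release the fixed indices afterwards without carrying any error into the next interval.

**1.3. Overview.** Section 2 establishes two properties of weighted volume sampling, and §3 uses them to analyze the procedure that fixes indices. Section 4 applies this procedure recursively, proves (3), and counts operations. Section 5 constructs the factorization. Section 6 treats Gaussian elimination and interpolation and states the limitations of the results.

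**1.4. Notation.** The $i$th largest singular value and eigenvalue are $\sigma_i(\cdot)$ and $\lambda_i(\cdot)$. The matrix $W_k$ consists of the first $k$ columns of $W$, and $W_k[S]$ consists of its rows in $S\subseteq\{1,\dots,n\}$. We write $S-i+j$ for $(S\setminus\{i\})\cup\{j\}$, and $x_e(S)$ for the indicator of $e\in S$.

All arithmetic is exact. An *operation* is a real arithmetic operation, a square root, a comparison, or the generation of one uniform or standard normal random number.

## 2. Weighted volume sampling.

Fix $W\in\mathbf R^{n\times r}$ of rank $r$. For $|S|=k\le r$, let

$$\Delta(S)=\det(W_k[S])^2\quad\text{and}\quad\Gamma(S)=\sum_{i\in S,\ j\notin S}\Delta(S-i+j),$$

with $\Delta(\emptyset)=1$. When $\Delta(S)>0$, put $T(S)=W_k[S^c]\,W_k[S]^{-1}$. By Cramer's rule,

$$\tau(S)\equiv\|T(S)\|_F^2=\Gamma(S)/\Delta(S).$$

A *weight* is a function

$$w(S)=\prod_{e\in S}u_e\prod_{e\notin S}v_e,$$

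where $u_e,v_e\ge0$ are not both zero. The index $e$ is *fixed in* if $v_e=0$, *fixed out* if $u_e=0$, and *free* otherwise. The number of free indices is $\ell(w)$.

Let $Z_k(w)=\sum_{|S|=k}w(S)\Delta(S)$. When $Z_k(w)>0$, define

$$\mu_k^w(S)=\frac{w(S)\Delta(S)}{Z_k(w)}\quad\text{and}\quad F_k(w)=\frac{1}{Z_k(w)}\sum_{|S|=k}w(S)\Gamma(S).$$

Thus $\mu_k^w$ is a distribution on sets of size $k$, and the weight $w\equiv1$ gives ordinary volume sampling. We write $p_{k,e}$ for the mean of $x_e$ under $\mu_k^w$. The sum defining $F_k$ includes the sets with $\Delta(S)=0$, and

$$\mathbf E_{S\sim\mu_k^w}\,\tau(S)\le F_k(w),\qquad F_k(1)=k(n-k).\tag{5}$$

The equality holds because every set of size $k$ has $k(n-k)$ neighbors under an interchange (cf. [1]).

We call $w$ *admissible* for the interval of ranks $[a,b]$ if $Z_k(w)>0$ for $a\le k\le b$. The first lemma is standard.

LEMMA 2.1. *Let $w$ be admissible for $[a,b]$. Then $p_{k,e}$ is nondecreasing in $k\in[a,b]$, and*

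$$\sum_{e\ \mathrm{free}}(p_{b,e}-p_{a,e})=b-a.$$

*Under each $\mu_k^w$, distinct indices $e$ and $e'$ satisfy $\mathbf E\,x_ex_{e'}\le p_{k,e}\,p_{k,e'}$.*

*Proof.* Suppose first that every index is free. Let $K_k$ be the orthogonal projector onto the range of $\operatorname{diag}(\sqrt{u_e/v_e})\,W_k$. The probability that $S$ contains a given set is the corresponding principal minor of $K_k$ [19, §2.2]. Since $K_{k+1}-K_k$ is positive semidefinite, the minors of order one give the monotonicity. The minors of order two give the last inequality. Both statements extend to admissible weights by continuity.

The identity follows from $\sum_ep_{k,e}=k$, since a fixed index has the same value of $p_{k,e}$ for all $k$. □

The next lemma will bound the sensitivity of $F_k$ to changes in the weight, independently of $k$ and $n$.

LEMMA 2.2. *Suppose that $Z_k(w)>0$ and $F_k(w)>0$. Let $\tilde p_e$ be the mean of $x_e$ under the distribution on sets of size $k$ proportional to $w(S)\Gamma(S)$. Then*

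$$\sum_e\max\{p_{k,e}-\tilde p_e,\,0\}\le1.$$

*Proof.* By continuity we may assume that every index is free. The distribution in question is a mixture, over pairs $(i,j)$, of distributions proportional to $w(S)\Delta(S-i+j)$ on the sets with $i\in S$ and $j\notin S$. The sum to be bounded is convex in $\tilde p$, so it suffices to treat one pair.

For that pair, $w(S)/w(S-i+j)$ is constant. Hence $S$ is obtained by drawing a set from $\mu_k^w$, conditioned to contain $j$ and omit $i$, and then replacing $j$ by $i$.

Let $p'_e$ be the mean of $x_e$ after conditioning only on the presence of $j$. Lemma 2.1 gives $p'_e\le p_{k,e}$ for $e\ne j$. Since the size of the set is fixed,

$$\sum_{e\ne j}(p_{k,e}-p'_e)=1-p_{k,j}.$$

This conditioning amounts to setting $v_j=0$, so Lemma 2.1 applies again. It shows that conditioning further on the absence of $i$ decreases no other mean. After the replacement we have $\tilde p_i=1$ and $\tilde p_j=0$. Thus $\tilde p_e\ge p'_e$ for all $e\ne j$, and the sum is at most $(1-p_{k,j})+p_{k,j}=1$. □

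## 3. Reducing the number of free indices.

Let $w$ be admissible for $[a,b]$, where $a<b$. For each free index $e$, let

$$\delta_e=p_{b,e}-p_{a,e}\quad\text{and}\quad y_e=\begin{cases}x_e&\text{if }p_{a,e}\le1/2,\\1-x_e&\text{if }p_{a,e}>1/2.\end{cases}$$

Let $\eta_{k,e}$ be the mean of $y_e$ under $\mu_k^w$, so that $\eta_{a,e}\le1/2$. When $\delta_e>0$, define the *rate*

$$\alpha_e=(1-\eta_{b,e}^2)/\delta_e.$$

A *move* at $e$ multiplies $w$ by $1+\xi y_e$, where $\xi=\pm1$. If $\xi=1$, then one of $u_e$ and $v_e$ is doubled. If $\xi=-1$, then it is set to zero and $e$ becomes fixed.

Algorithm 1 makes random moves that are compatible with a given set $S$ of size $a$. The parameter $\theta\ge0$ controls how soon it stops.

ALGORITHM 1. $\mathrm{Thin}(a,b,w,S,\theta)$.

**loop**
&emsp;Compute $\delta_e$, $y_e$, and $\eta_{b,e}$ for the free indices of $w$;
&emsp;**if** $\delta_e=0$ for some free $e$ **then**
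&emsp;&emsp;Let $e$ be the first such index;
&emsp;**else**
&emsp;&emsp;$\Lambda:=\sum_{e\ \mathrm{free}}\alpha_e$;
&emsp;&emsp;**if** $\Lambda=0$ **then return** $w$;
&emsp;&emsp;With probability $\theta/(\theta+\Lambda)$, **return** $w$;
&emsp;&emsp;Choose a free index $e$ with probability $\alpha_e/\Lambda$;
&emsp;**endif**;
&emsp;Choose $\xi\in\{1,-1\}$ with probability $(1+\xi y_e(S))/2$;
&emsp;$w:=w\cdot(1+\xi y_e)$;
**endloop**;

Multiplying a measure by random affine functions is the device used in localization schemes [5]. The rates are chosen to exploit the identity $\sum_e(x_e-p_{b,e})=0$, which is also the key to the negative association argument of Feder and Mihail [11].

LEMMA 3.1. *Let $e$ be a free index with $\delta_e=0$ or $\alpha_e>0$. Then $\hat w=w\cdot(1+\xi y_e)$ is admissible for $[a,b]$ for either sign $\xi$. If $\xi$ is random with mean $\eta_{a,e}$, then for $a\le k\le b$ and every set $J$ of size $k$,*

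$$\mathbf E\,\frac{\hat w(J)}{Z_k(\hat w)}=\frac{w(J)}{Z_k(w)}\Bigl(1-h_{k,e}\,\bigl(x_e(J)-p_{k,e}\bigr)\Bigr),\qquad h_{k,e}=\frac{p_{k,e}-p_{a,e}}{1-\eta_{k,e}^2}.\tag{6}$$

*Moreover, $0\le h_{k,e}\le h_{b,e}$.*

*Proof.* We drop the subscript $e$. If $y=x$, then $\eta_k\le\eta_b<1$. If $y=1-x$, then $\eta_k\le\eta_a\le1/2$. In both cases $Z_k(\hat w)=(1+\xi\eta_k)Z_k(w)>0$. Since $\xi^2=1$,

$$\frac{1+\xi y}{1+\xi\eta_k}=1+(y-\eta_k)\,\frac{\xi-\eta_k}{1-\eta_k^2}.$$

For either definition of $y$,

$$(y-\eta_k)(\eta_a-\eta_k)=(x-p_k)(p_a-p_k),$$

and taking means gives (6).

Finally, $h_k$ equals $(p_k-p_a)/(1-p_k^2)$ in the first case and $(1-p_a/p_k)/(2-p_k)$ in the second. Both expressions are nonnegative and nondecreasing in $p_k\in[p_a,p_b]$. □

THEOREM 3.2. *Let $w$ be admissible for $[a,b]$, where $a<b$, and let $S$ have distribution $\mu_a^w$. Then Algorithm 1 makes at most $4\ell(w)$ moves on average. It returns an admissible weight $w'$ with the following properties.*

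(a) *Given $w'$, the set $S$ has distribution $\mu_a^{w'}$.*

(b) $\mathbf E\,\mu_b^{w'}=\mu_b^w$.

(c) *If $\theta>1$, then $\mathbf E\,F_k(w')\le F_k(w)/(1-1/\theta)$ for $a\le k\le b$.*

(d) *If $\theta\ge3$, then $\mathbf E\,\ell(w')^3\le12\,\theta\,(b-a)\,\ell(w)^2$.*

(e) *If $\theta=0$, then $\mu_b^{w'}$ is concentrated on the set of indices that are not fixed out, and this set contains $S$.*

*Proof.* By the *history* we mean the choices made so far by the algorithm, not including $S$. In statements about a single pass through the loop, all quantities refer to the current weight, and expectations are conditional on the history.

Suppose that $S$ has conditional distribution $\mu_a^w$ at the start of a pass. The decision to stop and the choice of $e$ do not use $S$. The sign $\xi$ has probability $(1+\xi\eta_{a,e})/2$. By Bayes' rule, the distribution of $S$ after the move is

$$\mu_a^w(S)\,\frac{1+\xi y_e(S)}{1+\xi\eta_{a,e}}=\mu_a^{\hat w}(S).$$

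By induction the supposition holds at every pass. Since $\xi$ has mean $\eta_{a,e}$, Lemma 3.1 applies to every move.

Each move fixes an index with probability $(1-\eta_{a,e})/2\ge1/4$, and no index is fixed twice. This bounds the expected number of moves. In particular the algorithm halts with probability one, and (a) follows.

A move with $\delta_e=0$ has $h_{k,e}=0$ for all $k$, so it preserves the means of $\mu_k^w$ and $F_k$. For any other move, $\alpha_e=1/h_{b,e}$. Averaging (6) over $e$ gives

$$\mathbf E\,\frac{\hat w(J)}{Z_k(\hat w)}=\frac{w(J)}{Z_k(w)}\Bigl(1-\frac1\Lambda\sum_{e:\ \alpha_e>0}\gamma_{k,e}\,\bigl(x_e(J)-p_{k,e}\bigr)\Bigr),\tag{7}$$

where $\gamma_{k,e}=h_{k,e}/h_{b,e}\in[0,1]$.

Take $k=b$, so that $\gamma_{k,e}=1$, and suppose that $\mu_b^w(J)>0$. An index missing from the sum is either fixed or has $p_{b,e}=1$, so it satisfies $x_e(J)=p_{b,e}$. The sum therefore equals $|J|-b=0$. If $\mu_b^w(J)=0$, then it remains zero. Thus $\mu_b^w(J)$ is a bounded martingale, which proves (b).

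Next, multiply (7) by $\Gamma(J)$ and sum over $J$. Lemma 2.2 gives

$$\mathbf E\,F_k(\hat w)=F_k(w)\Bigl(1+\frac1\Lambda\sum_{e:\ \alpha_e>0}\gamma_{k,e}(p_{k,e}-\tilde p_e)\Bigr)\le F_k(w)\Bigl(1+\frac1\Lambda\Bigr).$$

(If $F_k(w)=0$, then it remains zero.) Let $\kappa=1/(1-1/\theta)$. Consider the process that equals $\kappa F_k$ while the algorithm runs and $F_k$ once it has stopped. Since

$$\frac{\theta}{\theta+\Lambda}+\frac{\Lambda}{\theta+\Lambda}\,\kappa\Bigl(1+\frac1\Lambda\Bigr)=\kappa,$$

this process is a nonnegative supermartingale. Fatou's lemma gives (c).

For (d), let $g=b-a$, and consider a pass with $t\ge4g$ free indices, all having $\delta_e>0$. From $\eta_{b,e}\le\min\{1,\,1/2+\delta_e\}$ we get $1-\eta_{b,e}^2\ge3/4-3\delta_e/2$. Since $\sum_e\delta_e=g$, the Cauchy–Schwarz inequality gives

$$\Lambda\ge\frac34\sum_e\frac1{\delta_e}-\frac{3t}2\ge\frac{3t^2}{4g}-\frac{3t}2\ge\frac{3t^2}{8g}.$$

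Hence the probability of stopping in this pass is at most $32\theta g/(3t^2)$ times the probability of fixing an index. The same is true when some $\delta_e=0$, because the algorithm cannot then stop.

The number of free indices drops from $t$ to $t-1$ at most once. Summing over the passes therefore gives

$$\mathbf P\{\ell(w')=t\}\le\frac{32\,\theta g}{3t^2},\qquad t\ge4g.$$

If $\ell$ is the initial number of free indices, then

$$\mathbf E\,\ell(w')^3\le4g\ell^2+\frac{32\,\theta g}{3}\sum_{t=1}^{\ell}t\le\Bigl(4+\frac{32\,\theta}3\Bigr)g\ell^2\le12\,\theta g\ell^2.$$

Finally, if $\theta=0$, then the algorithm stops only when every free index has $p_{b,e}=1$. This identifies $\mu_b^{w'}$. By (a) we have $w'(S)>0$, so no index of $S$ is fixed out. This proves (e). □

## 4. Computing a nested selection.

Algorithm 2 extends a set $S$ of size $a$ to a chain $S\subset S_{a+1}\subset\dots\subset S_b$.

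ALGORITHM 2. $\mathrm{Advance}(a,b,w,S,\theta)$.

**if** $b=a+1$ **then**
&emsp;$w':=\mathrm{Thin}(a,b,w,S,0)$;
&emsp;Record as $S_b$ the set of indices that $w'$ does not fix out;
**else**
&emsp;$w':=\mathrm{Thin}(a,b,w,S,\theta)$;
&emsp;$c:=\lfloor(a+b)/2\rfloor$;
&emsp;$S_c:=\mathrm{Advance}(a,c,w',S,3\theta/2)$;
&emsp;$S_b:=\mathrm{Advance}(c,b,w',S_c,3\theta/2)$;
**endif**;
**return** $S_b$;

Both recursive calls receive the same weight $w'$. Indices that become fixed during the first call are free again in the second.

LEMMA 4.1. *Let $w$ be admissible for $[a,b]$, let $S$ have distribution $\mu_a^w$, and let $\theta>3$. Then the sets recorded by Algorithm 2 are nested, contain $S$, and satisfy $|S_k|=k$ and $\Delta(S_k)>0$. The set $S_b$ has distribution $\mu_b^w$, and*

$$\mathbf E\,\tau(S_k)\le\frac{F_k(w)}{1-3/\theta},\qquad a<k\le b.$$

*Proof.* We use induction on $b-a$. The case $b=a+1$ follows from Theorem 3.2(b), (e), and (5).

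Otherwise, condition on $w'$. By Theorem 3.2(a), the first recursive call satisfies the hypotheses, so $S_c$ has conditional distribution $\mu_c^{w'}$. The second call then also satisfies the hypotheses, so $S_b$ has conditional distribution $\mu_b^{w'}$. By Theorem 3.2(b), its unconditional distribution is $\mu_b^w$.

The induction hypothesis, with parameter $3\theta/2$, and Theorem 3.2(c) give

$$\mathbf E\,\tau(S_k)\le\frac{\mathbf E\,F_k(w')}{1-2/\theta}\le\frac{F_k(w)}{(1-1/\theta)(1-2/\theta)}\le\frac{F_k(w)}{1-3/\theta}.\qquad\square$$

The proof also shows that every call in the recursion satisfies the hypotheses of Theorem 3.2, conditional on the weight it receives.

THEOREM 4.2. *Let $W\in\mathbf R^{n\times r}$ have rank $r$, and let $0<\varepsilon\le1$. Then $\mathrm{Advance}(0,r,1,\emptyset,6/\varepsilon)$ computes sets $S_1\subset\dots\subset S_r$ such that every $W_k[S_k]$ is nonsingular and*

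$$\mathbf E\,\tau(S_k)\le(1+\varepsilon)\,k(n-k),\qquad1\le k\le r.$$

*It can be implemented in $O(n^2r/\varepsilon^3)$ expected operations.*

The inequality follows from Lemma 4.1 and (5), since $1/(1-\varepsilon/2)\le1+\varepsilon$. We establish the operation count in §§4.1 and 4.2.

**4.1. Updating formulas.** Let $I$ be the set of indices that are fixed in. Along with $w$ we store a matrix $Y$ with one row for each free index and with $b-|I|$ orthonormal columns. We maintain the relation

$$\mu_k^w(I\cup J)=\det\bigl(Y_{k-|I|}[J]\bigr)^2\tag{8}$$

for $a\le k\le b$ and all sets $J$ of $k-|I|$ free indices. Then $p_{k,e}$ is the sum of the squares of the first $k-|I|$ entries in row $e$.

By the Cauchy–Binet formula, both sides of (8) sum to one over $J$. It therefore suffices to check (8) up to a factor independent of $J$. Initially $Y$ is the orthonormal factor in the thin QR factorization of $W$, which takes $O(nr^2)$ operations.

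Suppose that a move multiplies $u_e/v_e$ by $\beta\in\{0,1/2,2\}$. Multiply row $e$ of $Y$ by $\sqrt\beta$. The result has full column rank because the new weight is admissible. Replace it by the orthonormal factor in its thin QR factorization, and remove row $e$ if $\beta=0$. Orthogonalization preserves the spans of the leading columns, so (8) holds. Scaling a row is a rank-one modification of the factorization $Y=Y\cdot\mathrm{Id}$. The new factor can therefore be computed by plane rotations, at a cost proportional to the number of entries of $Y$ [8].

The remaining move fixes $e$ in. Here $p_{a,e}>1/2$, so the first $a-|I|$ entries of row $e$ are not all zero. Rotate the column pairs $(1,2),(2,3),\dots$ in turn, each time annihilating the entry of row $e$ in the left column.

For each $t\ge a-|I|$, the first $t-1$ new columns form an orthonormal basis for the vectors in the range of the old $Y_t$ that vanish at $e$. Complete this basis to one for that range, and expand the determinant along row $e$. This shows that the old minors containing $e$ are, up to sign, a fixed nonzero multiple of the new minors. Removing row $e$ and the last column thus restores (8).

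With $\ell$ free indices, $Y$ has at most $\min\{\ell,r\}$ columns. Hence one pass of Algorithm 1 takes $O(\ell\min\{\ell,r\})$ operations. Each recursive call receives a copy of the leading columns of $Y$ that it needs.

**4.2. Efficiency.** Consider a call that starts with $\ell$ free indices. By Theorem 3.2 and §4.1, it takes $O(\ell^2\min\{\ell,r\})$ expected operations, excluding its recursive calls. In particular, the initial call takes $O(n^2r)$. Handling the index sets adds $O(n)$ for each of the $2r-1$ calls.

Let $\theta_0=6/\varepsilon$, and let $t_j$ be the largest value of $\mathbf E\,\ell^3$ among the calls at depth $j$. The initial call has depth zero, so Theorem 3.2(d) gives $t_1\le12\,\theta_0n^2r$.

A call at depth $j$ with $b-a\ge2$ has $b-a\le2r/2^j$ and $\theta=\theta_0(3/2)^j$. By Theorem 3.2(d) and Jensen's inequality,

$$t_{j+1}\le24\,\theta_0\,r\,(3/4)^j\,t_j^{2/3}.$$

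Put $D=57\,\theta_0(n^2r)^{1/3}$. Since $24\,\theta_0r\le(3/4)^3D$, induction gives $t_j\le D^3(3/4)^{3j}$ for $j\ge1$. There are at most $2^j$ calls at depth $j$, and

$$\sum_{j\ge1}2^jt_j\le D^3\sum_{j\ge1}(27/32)^j=O(n^2r/\varepsilon^3).$$

This completes the proof of Theorem 4.2. □

COROLLARY 4.3. *Let $W\in\mathbf R^{n\times n}$ be nonsingular, with $n\ge2$. In $O(n^3)$ expected operations one can compute a chain $S_1\subset\dots\subset S_n$ for which every $W_k[S_k]$ is nonsingular and*

$$\sum_{k=1}^{n-1}\tau(S_k)\le n^3-n.\tag{9}$$

*Proof.* With $\varepsilon=1$, the mean of the sum is at most $(n^3-n)/3$. Thus (9) holds with probability at least $2/3$. Gauss–Jordan elimination by columns, with the pivot rows taken in the order of the chain, produces all the matrices $T(S_k)$ in $O(n^3)$ operations. We can therefore test (9) and repeat independently until it holds. □

## 5. Computing a strong RRQR factorization for all ranks.

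Following Golub, Klema, and Stewart [12], we select columns of $M$ by selecting rows of its matrix of right singular vectors. A rough substitute for that matrix is enough.

Let $G=M^TM$ and $\varphi\ge1$. We call an orthogonal matrix $V$ *$\varphi$-aligned* if, for every partition $V=(V'\ \ V'')$ after a column $k<n$,

$$\lambda_i\bigl((V'^TG^{-1}V')^{-1}\bigr)\ge\frac{\sigma_i(M)^2}{\varphi^2}\quad\text{and}\quad\lambda_j(V''^TGV'')\le\varphi^2\sigma_{k+j}(M)^2\tag{10}$$

for $1\le i\le k$ and $1\le j\le n-k$. The matrix of right singular vectors, ordered by decreasing singular value, is $1$-aligned.

LEMMA 5.1. *Let $V$ be $\varphi$-aligned, and take $W=V$. Suppose that the first $k$ columns of $M\Pi$ are indexed by a set $S$ with $\Delta(S)>0$. Then (2) and (4) hold with $q=\varphi\sqrt{1+\tau(S)}$.*

*Proof.* After relabeling we may assume that $\Pi$ is the identity. Let $T=T(S)$ and $\nu=\sqrt{1+\tau(S)}$. The columns of

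$$N=\begin{pmatrix}-T^T\\I_{n-k}\end{pmatrix}$$

lie in the range of $V''$, and $\|N\|_2\le\nu$. Hence

$$\sigma_j(MN)\le\nu\,\sigma_j(MV'')\le q\,\sigma_{k+j}(M).$$

Since

$$Q^TMN=\begin{pmatrix}B_k-A_kT^T\\C_k\end{pmatrix},$$

we obtain the second inequality in (2), and also $\|B_k-A_kT^T\|_2\le q\,\sigma_{k+1}(M)$.

Let $H=(V'^TG^{-1}V')^{-1}$. The matrix $G^{-1/2}V'HV'^TG^{-1/2}$ is an orthogonal projector, so $G-V'HV'^T$ is positive semidefinite. So is its leading block

$$A_k^TA_k-V'[S]\,H\,V'[S]^T.$$

Moreover,

$$\|V'[S]^{-1}\|_2=\left\|\begin{pmatrix}I_k\\T\end{pmatrix}\right\|_2\le\nu.$$

Thus $\sigma_i(A_k)^2\ge\lambda_i(H)/\nu^2$, which gives the first inequality in (2). Finally, (4) follows from

$$A_k^{-1}B_k=T^T+A_k^{-1}(B_k-A_kT^T).\qquad\square$$

To compute an aligned matrix in finitely many operations, we combine random mixing [9] with powering [15]. We certify the result with a test from [14].

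For a nonsingular upper-triangular $X\in\mathbf R^{n\times n}$, let $\rho(X,k)$ be the largest factor by which the volume of the first $k$ columns is multiplied when one of them is replaced by a later column. If $\rho(X,k)\le f$, then the diagonal blocks of $X$ satisfy (2), relative to the singular values of $X$, with $q=\sqrt{1+f^2k(n-k)}$ [14, Lem. 3.1 and Thm. 3.2]. The recurrences in [14, §4.1] give $\rho(X,k)$ for all $k$ in $O(n^3)$ operations.

LEMMA 5.2. *For $0<\varepsilon\le1$, an $n^\varepsilon$-aligned matrix can be computed in $O(mn^2+n^3\log(2/\varepsilon))$ expected operations.*

*Proof.* Let $s$ be the least power of two with $s\ge6/\varepsilon$, and form $P=G^s$ by repeated squaring. Draw $\Omega\in\mathbf R^{n\times n}$ with independent standard normal entries, and compute the QR factorization $P\Omega=VX$. Repeat until

$$\|\Omega\|_F\|\Omega^{-1}\|_F\le n^7\quad\text{and}\quad\rho(X,k)\le n^4\ \text{ for all }k<n.\tag{11}$$

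Each attempt takes $O(n^3)$ operations. We first show that it succeeds with probability greater than $1/2$.

We have $\|\Omega\|_F\le3n$ except with probability at most $1/9$. The norm of each row of $\Omega^{-1}$ is distributed as $1/|\zeta|$, where $\zeta$ is standard normal. Hence $\|\Omega^{-1}\|_F\le6n^{3/2}$ except with probability at most $1/6$. These bounds imply the first condition in (11), since $18n^{5/2}\le n^7$.

For a given $k$ and a given interchange, condition on the $k-1$ columns of $P\Omega$ that are kept. The volume ratio is $\|z'\|_2/\|z\|_2$, where $z$ and $z'$ are the components of the outgoing and incoming columns orthogonal to those kept. These are independent, identically distributed, centered normal vectors. If $\beta^2$ is the largest eigenvalue of their covariance, then

$$\mathbf P\{\|z\|_2\le t\}\le t/\beta\quad\text{and}\quad\mathbf E\,\|z'\|_2\le\beta\sqrt n.$$

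The ratio thus exceeds $n^4$ with probability at most $n^{-7/2}$. There are at most $n^3/6$ choices of $k$ and the interchange. Therefore (11) fails with probability at most $1/9+1/6+1/6<1/2$.

Now assume (11), fix $k$, and let $\tilde A$ and $\tilde C$ be the diagonal blocks of $X$. They satisfy (2) relative to $X$ with $q=n^5$. We also have

$$V''^TP=(0\ \ \tilde C)\,\Omega^{-1},\qquad P^{-1}V'=\Omega_k\tilde A^{-1},$$

and

$$\sigma_i(P)/\|\Omega^{-1}\|_2\le\sigma_i(X)\le\sigma_i(P)\,\|\Omega\|_2.$$

It follows that

$$\sigma_j(PV'')\le n^{12}\sigma_{k+j}(M)^{2s}\quad\text{and}\quad\sigma_{k+1-i}(P^{-1}V')\le n^{12}\sigma_i(M)^{-2s}.$$

For a unit vector $x$, Jensen's inequality gives $x^TG^{\pm1}x\le\|P^{\pm1}x\|_2^{1/s}$. By the Courant–Fischer theorem,

$$\lambda_j(V''^TGV'')\le n^{12/s}\sigma_{k+j}(M)^2\quad\text{and}\quad\lambda_{k+1-i}(V'^TG^{-1}V')\le n^{12/s}\sigma_i(M)^{-2}.$$

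This is (10) with $\varphi=n^{6/s}\le n^\varepsilon$. □

ALGORITHM 3. Compute a strong RRQR factorization for all ranks.

Compute an $n^\varepsilon$-aligned matrix $V$ by Lemma 5.2;
Compute a chain satisfying (9) for $W=V$ by Corollary 4.3;
Let $\Pi$ list the indices in the order in which they enter the chain;
Compute the QR factorization of $M\Pi$ without further pivoting;

THEOREM 5.3. *Let $M\in\mathbf R^{m\times n}$ have rank $n\ge2$, and let $0<\varepsilon\le1$.*

(a) *Algorithm 3 takes $O(mn^2+n^3\log(2/\varepsilon))$ expected operations. Its output satisfies (2) and (4) for every $1\le k<n$ with $q=n^{3/2+\varepsilon}$.*

(b) *Suppose that the ordered right singular vectors of $M$ are given. Then in $O(n^3/\varepsilon^3)$ expected operations one can compute a random permutation that satisfies (2) and (4) for every $1\le k<n$ with $q=q_k$, where*

$$\mathbf E\,q_k^2\le1+(1+\varepsilon)\,k(n-k).$$

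*Proof.* Inequality (9) gives $1+\tau(S_k)\le n^3$ for all $k$. Part (a) therefore follows from Corollary 4.3 and Lemmas 5.1 and 5.2. For (b), apply Theorem 4.2 to the matrix of right singular vectors, and use Lemma 5.1 with $\varphi=1$. □

*Remark 1.* Taking $\varepsilon=1/\log_2n$ in (a) gives $q=2n^{3/2}$ in $O(mn^2+n^3\log\log n)$ expected operations.

*Remark 2.* The $k$th diagonal entry of $R$ satisfies $\sigma_k(A_k)\le|r_{k,k}|\le\|C_{k-1}\|_2$, where $C_0=R$ and $A_n$ is the whole triangular factor. In (a), every $|r_{k,k}|$ is therefore within a factor $q$ of $\sigma_k(M)$.

## 6. Some extensions.

Theorem 4.2 applies to any ordered basis. Applying it to the columns of a square matrix gives a pivoting strategy for Gaussian elimination that uses only row interchanges. It finds, at the order of cost of the elimination, a row order of the kind shown to exist in [20].

THEOREM 6.1. *Let $W\in\mathbf R^{n\times n}$ be nonsingular, with $n\ge2$. In $O(n^3)$ expected operations one can compute a factorization $\Pi^TW=LU$, with $L$ unit lower triangular and $U$ upper triangular, such that*

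$$\|L\|_F\le n^{3/2}\quad\text{and}\quad\|L^{-1}\|_F\le n^{3/2}.$$

*Every entry of every Schur complement in the elimination has absolute value at most $n^2\max_{i,j}|W_{i,j}|$.*

*Proof.* Order the rows by the chain in Corollary 4.3. Partition $\Pi^TW$ and $L$ after row and column $k$, and denote the blocks by $W^{ij}$ and $L^{ij}$. Then

$$T_k\equiv T(S_k)=W^{21}(W^{11})^{-1}=L^{21}(L^{11})^{-1}.$$

The subdiagonal part of column $k$ of $L$ is the last column of $T_k$. The subdiagonal part of row $k+1$ of $L^{-1}$ is minus the first row of $T_k$. By (9), both squared Frobenius norms are at most $n+\sum_k\tau(S_k)\le n^3$.

The $k$th Schur complement is $W^{22}-T_kW^{12}$. By the Cauchy–Schwarz inequality, its entries are bounded by

$$\sqrt{(k+1)(1+\tau(S_k))}\ \max_{i,j}|W_{i,j}|\le n^2\max_{i,j}|W_{i,j}|.\qquad\square$$

If $W\in\mathbf R^{n\times r}$ has orthonormal columns, then $\|W_k[S_k]^{-1}\|_2$ is the error constant for discrete empirical interpolation at the points $S_k$ [4]. Its square is at most $1+\tau(S_k)$. Theorem 4.2 thus gives one sequence of interpolation points for which, at every length $k\le r$, this constant has mean square at most $1+(1+\varepsilon)k(n-k)$.

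The results have several limitations. They assume exact arithmetic, and we give neither a rounding error analysis nor numerical experiments. In particular, Lemma 5.2 serves to establish the operation count; in floating-point arithmetic one would use a singular value decomposition in its place. The constants in §4.2 are large and have not been optimized. When only one rank matters, the bound $f$ of [14] on the coefficients is much smaller than (4). Finally, we do not know whether polynomial bounds at all ranks can be attained by a deterministic polynomial-time algorithm.
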